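# Metric entropy and learning rates of multi-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity reduces the number of examples needed to learn a function, and the size of the reduction is known. Many models, however, are convex only in each block of variables separately. We determine the statistical value of this weaker constraint for every partition of $d$ variables into blocks of sizes $k_1\ge\dots\ge k_m$. First, we find the $L_p$ entropy exponent of Lipschitz multi-convex functions for all $1\le p\le\infty$. In the uniform norm it is $d-(k_1+k_2)/2$. Thus biconvex functions have the same exponent as convex functions, and convexity in a third block gives no further reduction. Second, we show that the minimax squared error of regression under the uniform design has exact order $n^{-4/(d+4)}$ when $d>2m-4$, and $n^{-6/(d+m+4)}$ when $d<2m-4$. We also find the rate at the transition and the distribution-free rate, up to logarithms. Third, multi-convex sets are learned under the uniform distribution at the rate $n^{-2/(d+m)}$, up to a logarithm. The upper bounds come from interpolating on a random product grid, one convex cross-section at a time.

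## 1. Introduction

Shape constraints let a learner use qualitative knowledge without committing to a parametric model. For convexity the benefit is well understood. Lipschitz convex functions on a $d$-dimensional cube have $\varepsilon$-entropy of order $\varepsilon^{-d/2}$ in the uniform norm [1], and bounded convex functions have the same entropy in $L_p$ for finite $p$ [2]. The minimax squared error of convex regression is therefore of order $n^{-4/(d+4)}$ [3]. Joint convexity is often more than one is willing to assume. Diminishing returns, for example, says that a response is concave in each feature while the others are held fixed, and models are trained under exactly this constraint [4, 5]. Ki and Guntuboyina observe that it has received little attention, and develop a theory for the much smaller class of totally concave functions [6]. We know of no determination of the learning rate for functions that are convex in each of several blocks. Applying the convex theory on slices places the entropy exponent only between $d/2$ and $d-k_1/2$, where $k_1$ is the size of the largest block.

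This article closes that gap for every partition of the variables and every $L_p$ norm. The resulting squared errors, up to logarithms in the last column, include the following.

| Constraint | Uniform design | Worst-case design |
|---|---|---|
| Convex, or biconvex with any block sizes | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| Convex in each of three equal blocks | $n^{-4/(d+4)}$ | $n^{-3/(d+3)}$ |
| Convex in each variable, $d\ge5$ | $n^{-3/(d+2)}$ | $n^{-2/(d+1)}$ |

The last row also gives the rates for Lipschitz monotone DR-submodular functions. For multi-convex sets we obtain an exponent that interpolates between those of convex sets and monotone sets. Related work includes the estimation of planar biconvex sets [7] and uniform laws of large numbers governed by axis-parallel lines [8]. Cockreham's dissertation [9] studies entropy under generalized convexity. We have not been able to examine it in full, and it may overlap with special cases of our results.

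Our starting point is the approach of Rister and Rubin to neural network training [10], which builds on the theory of biconvex optimization [11]. They study a non-convex objective through its convex cross-sections, and minimize it by iterating convex sub-problems. We use the same decomposition for approximation. On a cross-section, a convex function is recovered by interpolation inside regions where it is nearly affine. The difficulty is that these regions turn and stretch as the other blocks move, so approximations built for single blocks cannot simply be multiplied together. A random product grid avoids this, because its chance of meeting a region depends only on the volume of that region.

Some ingredients are borrowed. The nearly affine regions are analogues of Macbeath regions [12]. Our bound on their volumes is a version for functions of the polarity argument of Arya, Arya, da Fonseca and Mount [13], who also use summable tolerances across scales. Our lower bounds place perturbations near a diagonal, as Gao and Wellner do for monotone functions [14].

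The results concern sample complexity in fixed dimension. We do not claim that the estimators are computationally efficient.

## 2. Preliminary material

Write $\mathbb R^d=\mathbb R^{k_1}\times\dots\times\mathbb R^{k_m}$ with $k_1\ge\dots\ge k_m\ge1$, and put $k_2=0$ if $m=1$. We identify each factor with a coordinate subspace of $\mathbb R^d$. Bars denote the Euclidean norm of a vector, or the volume of a set in the appropriate dimension. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $p$, and may change from line to line.

**Definition 2.1.** A set or function is **multi-convex** if it is convex on every cross-section $z+\mathbb R^{k_b}$. Let $\mathcal B$ be the class of multi-convex functions from $[-1,1]^d$ to $[-1,1]$. Let $\mathcal F\subset\mathcal B$ consist of those which are 1-Lipschitz in each coordinate.

The **entropy** $H_p(\varepsilon,\mathcal A)$ is the logarithm of the least number of $L_p$ balls of radius $\varepsilon$, centered in $\mathcal A$, that cover $\mathcal A$. Allowing arbitrary centers changes the radius by at most a factor of two.

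**Definition 2.2.** For $1\le p\le\infty$, let

$$s(r)=\sum_{b=1}^m\min(r,k_b),\qquad \varphi(r)=\frac{d+s(r)}2-r,\qquad \gamma_p=\max_{r\in\{0,\dots,k_1\}}\frac{\varphi(r)}{1+r/p}.$$

We call $p$ **regular** if it is finite, the maximum is attained at a single $r$, and this $r$ is at most $k_m$.

We can now state the main result, whose proof occupies sections 3 to 6.

**Theorem 2.3.** *For $1\le p\le\infty$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-\gamma_p}\le H_p(\varepsilon,\mathcal F)\le C\,\varepsilon^{-\gamma_p}\log^C(1/\varepsilon).$$

*If $p$ is regular, the logarithmic factor can be omitted. For finite $p$, both statements also hold for $\mathcal B$.*

Two cases matter most. The increment $\varphi(r+1)-\varphi(r)=\frac12\#\{b:k_b>r\}-1$ is nonnegative exactly when $r<k_2$. Hence

$$\gamma_\infty=\varphi(k_2)=d-\frac{k_1+k_2}2.\tag{1}$$

For $p=2$, every $r\ge2$ gives a ratio of at most $(2d-4)/4<d/2$. Hence

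$$\gamma_2=\max\Big(\frac d2,\ \frac{d+m-2}3\Big),\tag{2}$$

and $p=2$ is regular unless $d=2m-4$.

It is convenient to remove the boundary of the cube from the problem. Let $D=[-3d,3d]^d$ and $Q=[-3d-1,3d+1]^d$.

**Lemma 2.4.** *For each $f\in\mathcal F$ there is a continuous $g:\mathbb R^d\to\mathbb R$ such that $g-|z|^2$ is multi-convex and equals $f$ on $[-1,1]^d$, $g$ is $C$-Lipschitz on $Q$, and $g=2|z|^2-d-1$ outside $D$.*

*Proof.* Let $\pi$ be the coordinatewise projection onto $[-1,1]^d$, and set $\tilde f(z)=f(\pi z)+\|z-\pi z\|_1$. For $x$ in the cube we have $\|z-x\|_1=\|z-\pi z\|_1+\|\pi z-x\|_1$. With the Lipschitz condition, this shows that each cross-section of $\tilde f$ is, up to a constant, the infimal convolution of a cross-section of $f$ with the $\ell_1$ norm. Thus $\tilde f$ is multi-convex. It is Lipschitz and is at most $1+\sqrt d\,|z|$. The quadratic $|z|^2-d-1$ lies below $\tilde f$ on $[-1,1]^d$ and above it outside $D$. Take $g=\max(\tilde f,|z|^2-d-1)+|z|^2$. ∎

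Let $\mathcal G$ be the class of these extensions. Differences of its members vanish outside $D$ and are bounded by $C$. By restriction, $H_p(\varepsilon,\mathcal F)\le H_p(\varepsilon,\mathcal G)$, where distances in $\mathcal G$ are taken in $L_p(D)$.

We use three classical facts in $\mathbb R^k$ [15, 16].

1. The largest ellipsoid $E$ in a symmetric convex body $K$ satisfies $K\subset\sqrt k\,E$. Consequently $|E|\ge k^{-k/2}|K|$, and the polar body $K^\circ$ satisfies $|K||K^\circ|\ge c$.
2. A convex body $\Sigma$ with centroid $q$ satisfies $-(\Sigma-q)\subset k(\Sigma-q)$. Hence $\Sigma-\Sigma\subset(k+1)(\Sigma-q)$.
3. For a finite convex function $u$ and $\tau>0$, the set $\partial_\tau u(x)=\{q:u(y)\ge u(x)+\langle q,y-x\rangle-\tau\text{ for all }y\}$ is compact and convex. Its support function is $v\mapsto\inf_{\lambda>0}(u(x+\lambda v)-u(x)+\tau)/\lambda$.

## 3. Variables of a single block

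We first study the regions on which one convex function is nearly affine. In this section $u:\mathbb R^k\to\mathbb R$ is such that $u-|x|^2$ is convex, and $u$ is $L$-Lipschitz on the closed unit neighborhood of a cube $D'$, with $L\ge1$. Constants depend on $k$ and $L$.

**Definition 3.1.** For $0<\tau\le1$, the **flat region** of $u$ at $x$ is

$$K(x)=\{v:u(x+v)+u(x-v)-2u(x)\le\tau\}.$$

The second difference is an even convex function of $v$, vanishes at zero, and is at least $2|v|^2$. So $K(x)$ is a symmetric convex body inside the unit ball. If $\ell$ is an affine function supporting $u$ at $x$, then

$$0\le u-\ell\le\tau\quad\text{on }x+K(x).\tag{3}$$

**Theorem 3.2.** *Flat regions have the following properties.*

(a) *$|K(x)|\ge c\tau^k$ for $x\in D'$.*

(b) *If $x'-x\in\frac12K(x)$, then $K(x')\supset\frac14K(x)$.*

(c) *For all $t>0$, $\ |\{x\in D':|K(x)|\le t\}|\le Ct^2\tau^{-k}$.*

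*Proof.* For (a), $K(x)$ contains the ball of radius $\tau/(2L)$.

For (b), let $w\in\frac12K(x)$. Both $x'+w$ and $x'-w$ lie in $x+K(x)$. By (3), the second difference at $x'$ along $w$ is at most $2\tau$. By convexity, the second difference along $w/2$ is at most $\tau$.

For (c), we show that a small flat region uses up a large set of slopes. Let $x\in D'$ and $\Sigma(x)=\partial_\tau u(x)$. This set lies in the ball of radius $L+1$. Subtracting a supporting affine function only translates it, so in computing its widths we may assume $u\ge0=u(x)$.

Let $v$ be on the boundary of $K(x)$. After replacing $v$ by $-v$ if necessary, $u(x+v)\ge\tau/2$. The quotient in fact 3 is then at least $\tau$ for $\lambda\le1$, and at least $\tau/2$ for $\lambda\ge1$. For $-v$ it is nonnegative. The support function of $\Sigma(x)-\Sigma(x)$ is therefore at least $\tau/2$ on the boundary of $K(x)$, which means that $\Sigma(x)-\Sigma(x)\supset\frac\tau2K(x)^\circ$. By fact 2,

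$$\Sigma(x)\supset q_x+2\theta K(x)^\circ,\qquad\theta=\frac{\tau}{4(k+1)},$$

where $q_x$ is the centroid. Put $W(x)=q_x+\theta K(x)^\circ$. By fact 1, $|W(x)|\ge c\tau^k/|K(x)|$.

Suppose $q\in W(x)\cap W(x')$. For every $w\in\theta K(x)^\circ$ we have $q+w\in\Sigma(x)$ and $q\in\Sigma(x')$. Adding the two defining inequalities gives $\langle w,x'-x\rangle\le2\tau$. Hence $x'\in x+8(k+1)K(x)$.

Among the points of $D'$ with $|K(x)|\le t$, choose a maximal family whose sets $W(x)$ are disjoint. Comparing volumes, it has at most $Ct\tau^{-k}$ members. The corresponding sets $x+8(k+1)K(x)$ cover all the points in question, and each has volume at most $Ct$. ∎

The flat regions of $u$ also serve for any convex function that is close to $u$ on average. This will let one interpolation scheme handle a whole $L_p$ ball.

**Lemma 3.3.** *Let $g$ be convex, $e=g-u$, and $0<\delta\le1/16$. Let $v_a\in\delta K(x)$, and let $\lambda_a$ be convex weights with $\sum_a\lambda_av_a=0$. Then*

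$$\Big|\sum_a\lambda_ae(x+v_a)-e(x)\Big|\le C\delta\,\omega,$$

*where $\omega$ is $\tau$ plus the average of $|e|$ over $x+\frac18K(x)$.*

*Proof.* Put $K'=\frac18K(x)$ and $\chi(v)=(g-\ell)(x+v)$. By (3), the average of $|\chi|$ over $K'$ is at most $\omega$. For $v\in\frac12K'$, Jensen's inequality on $v+\frac12K'$ gives $\chi(v)\le2^k\omega$. Averaging $\chi(0)\ge2\chi(v/2)-\chi(v)$ over $v\in K'$ gives $\chi(0)\ge-(2^{k+1}+1)\omega$.

The second difference of $g$ at $x$ is thus at most $C\omega$ on $\frac1{16}K(x)$. By convexity it is at most $C\delta\omega$ on $\delta K(x)$. Since both $\sum_a\lambda_ag(x+v_a)$ and $\sum_a\lambda_ag(x-v_a)$ are at least $g(x)$, we obtain

$$0\le\sum_a\lambda_ag(x+v_a)-g(x)\le C\delta\omega.$$

The same bound holds for $u$. Subtract the two. ∎

## 4. Variables of multiple blocks

We now combine the cross-sections. The construction is stated for general regions, since section 8 applies it to sets.

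**Definition 4.1.** Let $\Omega\subset Q$ be compact. A **system of regions** assigns to each $z\in\Omega$ and each block $b$ a nonempty compact symmetric convex set $K_b(z)\subset\mathbb R^{k_b}$. We require that $K_b$ have closed graph, that $z+K_b(z)\subset Q$, and that

$$z,z'\in\Omega,\quad z'-z\in\tfrac12K_b(z)\quad\Longrightarrow\quad K_b(z')\supset\tfrac14K_b(z).\tag{4}$$

All operators below act on bounded Borel functions that vanish outside $\Omega$. Let $A_{b,\delta}w(z)$ be the average of $w$ over $z+\delta K_b(z)$. We take it to be zero if $z\notin\Omega$ or $|K_b(z)|=0$.

**Lemma 4.2.** *If $\delta\le1/8$ and $w\ge0$, then $\int A_{b,\delta}w\le16^{k_b}\int w$.*

*Proof.* Fix a cross-section and drop the index $b$. Suppose $z,z'\in\Omega$ and $z'-z\in\delta K(z)$. By (4), $z-z'\in4\delta K(z')\subset\frac12K(z')$. A second use of (4) gives $K(z)\supset\frac14K(z')$. So the value $w(z')$ receives weight at most $(4/\delta)^k/|K(z')|$, from a set of points $z$ of volume at most $(4\delta)^k|K(z')|$. Integrate over $z'$ and then over the cross-sections. ∎

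A **random grid** is a product $X=X_1\times\dots\times X_m$, where $X_b$ is a list of $N_b$ uniform points in the $b$th factor of $Q$. All of these points are independent.

**Theorem 4.3.** *There is a constant $c_0>0$ with the following property. Suppose $\delta\le1/8$ and, for every $b$,*

$$\int_\Omega\exp\big(-c_0N_b\delta^{k_b}|K_b(z)|\big)\,dz\le\alpha.\tag{5}$$

*Then there are sets $B_0,\dots,B_m\subset\Omega$, with $B_m=\emptyset$, and linear operators $P_1,\dots,P_m$, where $B_{b-1}$ and $P_b$ are determined by $X_b,\dots,X_m$, such that:*

(a) *For $z\in\Omega\setminus B_{b-1}$, $P_bw(z)$ is a convex combination of values of $w$ at finitely many points, with barycenter $z$. These points lie in $z+\delta K_b(z)$, lie outside $B_b$, and have their $b$th block in $X_b$. At all other $z$, $P_bw(z)=0$.*

(b) *$\mathbb E\int P_bw\le C\,\mathbb E\int w$ whenever $w\ge0$ is determined by the other lists and by randomness independent of $X$.*

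(c) *$\mathbb E|B_0|\le C\alpha$.*

*Proof.* We work from $b=m$ down to $b=1$. Condition on everything except $X_b$, so that $B_b$ is fixed, and write $k=k_b$.

Let $z\in\Omega$ with $|K_b(z)|>0$. Write the largest ellipsoid in $\delta K_b(z)$ as the image of the unit ball under a positive definite matrix. The images of the $2^k$ orthants of the ball, translated by $z$, will be called the orthants at $z$. Each has volume at least $c\delta^k|K_b(z)|$. Any choice of one point from every orthant has $z$ in its convex hull. Indeed, every linear functional is nonpositive on one orthant of the ball, so strict separation is impossible.

Call the part of an orthant outside $B_b$ its good part. Place $z\in\Omega$ in $B_{b-1}$ if any of the following holds:

- $|K_b(z)|=0$;
- some good part has less than half the volume of its orthant;
- some good part contains no point whose $b$th block is in $X_b$.

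Otherwise, take from each good part the point given by the earliest entry of $X_b$. Use the convex weights of least Euclidean norm that have barycenter $z$. These choices are Borel measurable, and they give (a).

Given that it exists, the earliest point in a good part is uniform on that part. Bounding each weight by one, we get $\mathbb E\,P_bw(z)\le CA_{b,\delta}w(z)$. Lemma 4.2 gives (b).

The second kind of failure implies $A_{b,\delta}1_{B_b}(z)\ge c$. By lemma 4.2, it occurs on a set of volume at most $C|B_b|$. At any other $z$, the probability of failure is at most $2^k\exp(-c_0N_b\delta^k|K_b(z)|)$ for a suitable $c_0$. Hence $\mathbb E|B_{b-1}|\le C\,\mathbb E|B_b|+2^k\alpha$, and $m$ such steps give (c). ∎

We write $\Pi=P_1\cdots P_m$ and $B=B_0$. The operator $\Pi$ is positive and does not increase the supremum norm. The function $\Pi w$ depends only on the values of $w$ on $X$, and it vanishes on $B$.

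For a random function $w$, let $[w]_p=(\mathbb E\int|w|^p)^{1/p}$. For $p=\infty$, let $[w]_\infty$ be the supremum over all points and outcomes. Jensen's inequality gives $|P_bw|^p\le P_b|w|^p$. So by (b), if $w$ is independent of $X$,

$$[\Pi w]_p\le C_0[w]_p.\tag{6}$$

Here $C_0\ge1$ is a constant, and $C_0=1$ when $p=\infty$.

To count grid points, define for $i,j\ge0$

$$\Phi(i,j)=\frac12\Big(id+\sum_b\min(j,ik_b)\Big)-j,\qquad\Lambda(i,j)=\prod_b\big(1+(j-ik_b)_+\big).$$

**Lemma 4.4.** *Fix $U\in\mathcal G$, integers $i,j\ge0$, and $0<\delta\le1/16$. There is a random grid with at most $C\delta^{-d}2^{j+\Phi(i,j)}\Lambda(i,j)$ points for which the construction above, with $\Omega=D$, has $\mathbb E|B|\le C2^{-j}$. Moreover, for every $g\in\mathcal G$, the difference $e=g-U$ satisfies*

$$|\Pi e-e|\le C\delta2^{-i}+\delta Z\quad\text{on }D\setminus B,$$

*where $Z\ge0$ is a random function with $[Z]_p\le C\|e\|_p$. Neither $\Pi$ nor $B$ depends on $g$.*

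*Proof.* Let $K_b(z)$ be the flat region of the $b$th cross-section of $U$, with $\tau=2^{-i}$. By theorem 3.2(b) these form a system of regions. Write $k=k_b$. Split the exponential below into two equal factors, and apply theorem 3.2(a) to one and 3.2(c) to the other. For every $\nu>0$ this gives

$$\int_D\exp(-\nu|K_b(z)|)\,dz\le C\nu^{-2}\tau^{-k}\exp(-c\nu\tau^k).$$

Take $\nu=C_1\,2^{(ik+\min(j,ik))/2}(1+(j-ik)_+)$ with $C_1$ large. If $j\le ik$, the polynomial factor is at most $2^{-j}$. If $j>ik$, it is at most $2^{-ik}$, and the exponential factor is at most $2^{-(j-ik)}$. Thus (5) holds with $\alpha=2^{-j}$ and $N_b=\lceil\nu/(c_0\delta^k)\rceil$. Multiplying the $N_b$ gives the stated size.

For the error, write

$$\Pi e-e=\sum_{b=1}^mP_1\cdots P_{b-1}(P_be-e).$$

At a point of $D\setminus B$, the $b$th term evaluates $P_be-e$ only outside $B_{b-1}$. Outside $D$ this function is zero. On $D\setminus B_{b-1}$, lemma 3.3 bounds it in absolute value by $C\delta(\tau+A_{b,1/8}|e|)$. We may therefore take

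$$Z=C\sum_bP_1\cdots P_{b-1}A_{b,1/8}|e|.$$

Its norm is bounded by Jensen's inequality, theorem 4.3(b) and lemma 4.2. ∎

## 5. Iterated interpolation

A single grid with a small failure set has too many points. We therefore iterate over finer and finer grids, predicting the values on each from the one before. The true function is consulted only where the prediction fails.

**Theorem 5.1.** *Let $U\in\mathcal G$ and $0<\varepsilon\le1$. Let $\mathcal P\subset\mathcal G$ lie within $L_p$ distance $\varepsilon$ of $U$ and have pairwise distances greater than $\varepsilon/2$. Then*

$$\log\#\mathcal P\le C\varepsilon^{-\gamma_p}\log^C(3/\varepsilon).$$

*If $p$ is regular, the logarithmic factor can be omitted.*

We first carry out the iteration at a fixed tolerance $2^{-i}$.

**Lemma 5.2.** *Fix $U\in\mathcal G$, integers $i\ge0$ and $R\ge1$, and a multiple $J\ge0$ of $R$. Let $j$ range over $0,R,\dots,J$, and let $0<\delta_j\le1/16$. There are a random linear operator $T$ and a random set $B\subset D$ with*

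$$\mathbb E|B|\le C2^{-J},\qquad\mathbb E\operatorname{rank}T\le C2^R\sum_j\delta_j^{-d}\,2^{\Phi(i,j)}\Lambda(i,j).$$

*For every $g\in\mathcal G$, the difference $e=g-U$ satisfies*

$$|Te-e|\le C2^{-i}\sum_j\delta_j+Y\quad\text{on }D\setminus B,\qquad[Y]_p\le C\|e\|_p\sum_jC_0^{(J-j)/R}\delta_j,$$

*for some random function $Y\ge0$.*

*Proof.* Take independent grids $X^j$ from lemma 4.4, with the associated $\Pi^j$, $B^j$ and $Z^j$. Start with $T^{-R}=0$ and $B^{-R}=D$. Define recursively

$$w^j=T^je+1_{B^j}e,\qquad T^je=\Pi^jw^{j-R}.$$

Set $T=T^J$ and $B=B^J$.

The function $T^je$ is a linear function of $T^{j-R}e$ and of the values of $e$ on $X^j\cap B^{j-R}$. Hence $\operatorname{rank}T\le\sum_j\#(X^j\cap B^{j-R})$. Each point of $X^j$ is uniform on $Q$ and independent of $B^{j-R}$, so it lies in that set with probability at most $C2^{R-j}$. This proves the rank bound.

We have $w^{-R}=e$, and $w^j=e$ on $B^j$. On $D\setminus B^j$,

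$$w^j-e=\Pi^j(w^{j-R}-e)+(\Pi^je-e).$$

By induction, $|w^j-e|\le C2^{-i}\sum_{j'\le j}\delta_{j'}+Y^j$ on $D$, where $Y^{-R}=0$ and $Y^j=\Pi^jY^{j-R}+\delta_jZ^j$. Since $Y^{j-R}$ is independent of $X^j$, inequality (6) gives the bound on $Y=Y^J$. ∎

The next lemma explains the exponent $\gamma_p$.

**Lemma 5.3.** *The function $G(i,j)=\gamma_p(i+j/p)-\Phi(i,j)$ is nonnegative for $i,j\ge0$. If $p$ is regular with maximizer $r$, then $G(i,j)\ge c_1|j-ri|$ for some constant $c_1>0$.*

*Proof.* The rays through $(1,0),(1,1),\dots,(1,k_1),(0,1)$ divide the quadrant into sectors, and $G$ is linear on each. Since $\Phi(1,r')=\varphi(r')$ and $\Phi(0,1)=-1$, $G$ is nonnegative on every ray. In the regular case it is positive on all of them except the ray through $(1,r)$. The function $|j-ri|$ is also linear on each sector and vanishes on that ray, so it suffices to compare the two functions on the remaining rays. ∎

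*Proof of theorem 5.1.* Write $\gamma=\gamma_p$. Let $\eta\le1/16$ be a small constant, to be chosen last, and put $I=\lceil\log_2(1/(\eta\varepsilon))\rceil$. Suppose first that $p$ is finite.

*Choice of parameters.* If $p$ is regular, decrease $c_1$ so that $c_1\le\gamma/(2p)$. Otherwise put $c_1=\gamma/(2p)$. Let $\kappa=c_1/(4(d+\gamma/p))$, and choose an integer $R$ with $2^{\kappa R}\ge2C_0$. For $i=0,\dots,I$, define

$$a_i=\begin{cases}\kappa|i-i_*|,\quad i_*=pI/(p+r),&\text{if $p$ is regular with maximizer $r$},\\ \log_2(I+1),&\text{otherwise}.\end{cases}$$

In both cases $\sum_i2^{-a_i}\le C$. Let $J_i$ be the least multiple of $R$ that is at least $p(I-i)+a_i$. For each $i$, apply lemma 5.2 with $J=J_i$ and

$$\delta_j=\eta\,2^{-a_i-\kappa(J_i-j)}.$$

Call the resulting objects $T_i$, $E_i$ and $Y_i$, where $E_i$ is the failure set. By the choice of $R$,

$$|T_ie-e|\le C2^{-i}+Y_i\ \text{ on }D\setminus E_i,\qquad[Y_i]_p\le C\eta2^{-a_i}\|e\|_p.$$

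Define $Te(z)=T_ie(z)$ for the largest $i$ with $z\notin E_i$, and $Te(z)=0$ if there is no such $i$. The sets $E_i$ do not depend on $e$. So $T$ is linear, and $\operatorname{rank}T\le\sum_i\operatorname{rank}T_i$.

*Error.* If the chosen index is $i<I$, then $z\in E_{i+1}$. If no index is chosen, then $z\in E_0$ and $|e(z)|\le C$. Therefore, on $D$,

$$|Te-e|\le C2^{-I}+C\max_i2^{-i}1_{E_i}+\sum_iY_i.$$

The $p$th power of the middle term has expected integral at most $C\sum_i2^{-ip-J_i}\le C2^{-Ip}$. Hence $[Te-e]_p\le C\eta\varepsilon$ whenever $\|e\|_p\le\varepsilon$, with $C$ independent of $\eta$. Fix $\eta$ so that this is at most $\varepsilon/100$.

*Rank.* Put $y=J_i-j\ge0$. Then $i+j/p\le I+(a_i+R-y)/p$. The pair $(i,j)$ therefore contributes at most

$$C\,2^{\gamma I}\,2^{(d+\gamma/p)a_i-(\gamma/p-\kappa d)y-G(i,j)}\,\Lambda(i,j)\tag{7}$$

to the expected rank. If $p$ is not regular, use $G\ge0$, $\Lambda\le CI^m$ and $\kappa d<\gamma/p$. The sum over $(i,j)$ is at most $C2^{\gamma I}I^C$.

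If $p$ is regular, put $x=|i-i_*|$. We have

$$j-ri=(p+r)(i_*-i)+\big(J_i-p(I-i)\big)-y,$$

and the middle term lies between $\kappa x$ and $\kappa x+R$. Since $\kappa\le1/2$,

$$x/2-y-R\le|j-ri|\le C(1+x+y).$$

Because $r\le k_m$, the upper estimate gives $\Lambda(i,j)\le C(1+x+y)^m$. The lower estimate and lemma 5.3 then bound (7) by

$$C\,2^{\gamma I}\,2^{-c_1x/4-\gamma y/(4p)}(1+x+y)^m.$$

The sum over $(i,j)$ is at most $C2^{\gamma I}$.

*Packing.* Let $\rho\ge1$ be the bound just obtained for $\mathbb E\operatorname{rank}T$. The set $\mathcal P$ is finite by the Arzelà–Ascoli theorem. For each $g\in\mathcal P$, Markov's inequality shows that with probability at least $0.8$ we have both $\operatorname{rank}T\le10\rho$ and $\|Te-e\|_p\le\varepsilon/10$. Some outcome therefore has these properties for at least half of $\mathcal P$. The corresponding functions $Te$ lie in a space of dimension at most $10\rho$, have norm at most $1.1\varepsilon$, and are more than $0.2\varepsilon$ apart. Comparing volumes in that space gives $\#\mathcal P\le2\cdot12^{10\rho}$.

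*The case $p=\infty$.* Apply lemma 5.2 once, with $i=I$, $R=1$, $J=dI$ and $\delta_j=\eta/(J+1)$. Since $C_0=1$, every $g\in\mathcal P$ has $|Te-e|\le C\eta\varepsilon$ on $D\setminus B$. By lemma 5.3 and Markov's inequality, some outcome has $\operatorname{rank}T\le C2^{\gamma I}I^C$ and $|B|\le C'(\eta\varepsilon)^d$, with $C'$ independent of $\eta$.

By the Lipschitz bound, any two members of $\mathcal P$ differ by more than $0.4\varepsilon$ on a ball of volume $c\varepsilon^d$, which necessarily lies in $D$. For small $\eta$, this ball is not contained in $B$, and the approximation error is at most $\varepsilon/10$. The same volume comparison now applies, using the supremum over $D\setminus B$. ∎

We can now pass from small balls to the whole class.

*Proof of the upper bounds in theorem 2.3.* By Arzelà–Ascoli, $H_p(1,\mathcal G)\le C$. A maximal separated subset of a ball covers that ball, so theorem 5.1 bounds $H_p(\varepsilon/2,\mathcal G)-H_p(\varepsilon,\mathcal G)$. Summing over dyadic radii proves the bounds for $\mathcal G$, and hence for $\mathcal F$.

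For $\mathcal B$ we use a decomposition toward the boundary, as is done for convex functions in [2]. Divide $(-1,1)$ into the intervals $[1-2^{-l},1-2^{-l-1}]$, $l\ge0$, and their reflections. On such an interval of length $t$, a convex function from $[-1,1]$ to $[-1,1]$ has slope at most $2/t$ in absolute value. So if $V$ is a product of these intervals, the restriction to $V$ of any member of $\mathcal B$ belongs to $\mathcal F$ after $V$ is rescaled to the cube.

Cover these rescaled restrictions at radius $\varepsilon_V=\varepsilon|V|^{-1/(2p)}$, using the zero function alone when $\varepsilon_V\ge1$. The $p$th power of the total error is at most $C\varepsilon^p\sum_V|V|^{1/2}$. The total entropy is at most the upper bound for $\mathcal F$ at radius $\varepsilon$, multiplied by $C\sum_V|V|^{\gamma_p/(2p)}$. Both sums converge. ∎

## 6. Lower bounds

The term $r=0$ in definition 2.2 corresponds to the usual perturbations of a quadratic. The other terms come from a crease along a diagonal subspace of codimension $r$. Every cross-section sees the curvature of this crease, so a perturbation placed on it can be narrow in every block at once. Joint convexity would forbid this.

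**Lemma 6.1.** *Fix $r\in\{0,\dots,k_1\}$. For small $h$ there are $M\asymp h^{-\varphi(r)}$ disjoint open boxes, each of volume $h^{\varphi(r)+r}$, a function $f_0$, and functions $\psi_1,\dots,\psi_M$ supported in the respective boxes, such that*

$$f_0+\sum_{l=1}^M\sigma_l\psi_l\in\mathcal F\qquad\text{for all }\sigma\in\{0,1\}^M.$$

*The $\psi_l$ are translates of one another. Each has value of order $h$ at the center of its box, and $\|\psi_l\|_p\asymp h^{1+(\varphi(r)+r)/p}$.*

*Proof.* Write $z_{b,a}$ for the $a$th coordinate of block $b$, and call it thin if $a\le r$. There are $s=s(r)$ thin coordinates. Put

$$\ell_a(z)=\sum_{b:\,k_b\ge a}z_{b,a},\qquad F(z)=|z|^2+\sum_{a=1}^r\sqrt{h^2+\ell_a(z)^2}.$$

Consider the lattice with spacing $h$ in the thin coordinates and $\sqrt h$ in the others. Keep its points in $[-\frac12,\frac12]^d$ at which $\ell_1=\dots=\ell_r=0$. These equations determine $z_{1,1},\dots,z_{1,r}$ from the other coordinates, so the number of points is of order $h^{-(s-r)-(d-s)/2}=h^{-\varphi(r)}$. The boxes are the lattice cells centered at these points. Each has volume $h^{(d+s)/2}=h^{\varphi(r)+r}$.

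The function $F$ is convex. On each box $|\ell_a|\le mh/2$. So for a vector $v$ lying in a single block, the second derivative of $F$ along $v$ is there at least

$$c\Big(h^{-1}\sum_{a\text{ thin}}v_a^2+|v|^2\Big).\tag{8}$$

Fix a smooth $\psi\ge0$ with compact support in $(-\frac12,\frac12)^d$ and $\psi(0)=1$. Rescale it to a box and multiply it by $\eta h$. The second derivative of the result along $v$ is at most $C\eta$ times (8) in absolute value. For a small constant $\eta$, adding any subset of these functions to $F$ therefore preserves multi-convexity. Values and first derivatives are bounded independently of $h$, so dividing by a constant places all the sums in $\mathcal F$. ∎

*Proof of the lower bounds in theorem 2.3.* Take a maximizing $r$. By the Varshamov–Gilbert bound [17], there are $\exp(cM)$ vectors $\sigma$ at pairwise Hamming distance at least $M/8$. The corresponding functions are at least $ch^{1+r/p}$ apart in $L_p$. Choose $h$ so that this is $3\varepsilon$. Then $M\asymp\varepsilon^{-\gamma_p}$. The same family lies in $\mathcal B$. ∎

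When all blocks are scalars, the construction can respect a stronger constraint. Add $(\sum_bz_b)^2$ to $F$. Every entry of its Hessian is then at least 2, and for $r=1$ at least $c/h$ on the boxes. These bounds dominate the entries of the Hessians of the perturbations. After negating, adding a linear function and rescaling, all the functions are increasing and have nonpositive second partial derivatives. That is, they are monotone and DR-submodular. Since DR-submodular functions are concave in each coordinate, theorem 2.3 and the next theorem hold for the monotone DR-submodular members of $-\mathcal F$, with $m=d$.

## 7. Regression

Suppose we observe $n$ independent pairs $(z,f(z)+\xi)$. Here $z$ has distribution $\mu$ on $[-1,1]^d$, and $\xi$ is an independent standard Gaussian. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|_{L_2(\mu)}^2$.

**Theorem 7.1.** (a) *If $\mu$ is uniform, the minimax risk over either $\mathcal F$ or $\mathcal B$ is, up to constant factors,*

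$$n^{-4/(d+4)}\ \text{ if }d>2m-4,\qquad n^{-6/(d+m+4)}\ \text{ if }d<2m-4.$$

*If $d=2m-4$, it lies between $cn^{-4/(d+4)}$ and $Cn^{-4/(d+4)}\log^Cn$.*

(b) *If $\mu$ is arbitrary and unknown, the minimax risk over $\mathcal F$ lies between $cn^{-\theta}$ and $Cn^{-\theta}\log^Cn$, where*

$$\theta=\frac4{4+2d-k_1-k_2}.$$

*Proof.* Let $\mathcal N$ be a finite class of functions bounded by one. Least squares over $\mathcal N$ satisfies the standard inequality

$$\mathbb E\|\hat f-f\|^2_{L_2(\mu)}\le C\Big(\min_{g\in\mathcal N}\|g-f\|^2_{L_2(\mu)}+\frac{1+\log\#\mathcal N}n\Big).\tag{9}$$

Indeed, the excess loss $W=(g-f)^2(z)-2\xi(g-f)(z)$ has mean $\Delta=\|g-f\|^2_{L_2(\mu)}$, and $\mathbb E\exp(\lambda(W-\Delta))\le\exp(C\lambda^2\Delta)$ for $|\lambda|\le c$. So with probability at least $1-2\exp(-t)$, the empirical mean of $W$ is within $\Delta/2+C(t+\log\#\mathcal N)/n$ of $\Delta$ for every $g\in\mathcal N$. Integrating over $t$ gives (9).

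Take $\mathcal N$ to be an $L_p$ cover of radius $n^{-1/(2+\gamma_p)}$, with $p=2$ for (a) and $p=\infty$ for (b). The second choice does not depend on $\mu$. By theorem 2.3 the risk is at most $Cn^{-2/(2+\gamma_p)}$, with a logarithmic factor when $p$ is not regular. Equations (1) and (2) give the stated exponents.

For the lower bounds, apply Assouad's lemma [17] to the family of lemma 6.1, with a maximizing $r$. Changing one bit of $\sigma$ changes the law of the sample by Kullback–Leibler divergence $\frac n2\|\psi_l\|_{L_2(\mu)}^2$. If $\|\psi_l\|^2_{L_2(\mu)}\asymp1/n$, the minimax risk is therefore at least $cM/n$.

For uniform $\mu$, choose $h^{2+r+\varphi(r)}=1/n$. Then $M/n\asymp h^{2+r}=n^{-2/(2+\gamma_2)}$. For (b), let $\mu$ be uniform on the centers of the boxes, and choose $h^{2+\varphi(r)}=1/n$. Then $M/n\asymp h^2=n^{-2/(2+\gamma_\infty)}$. ∎

In particular, if every block has at least two variables, then under the uniform design multi-convex regression has the same rate as convex regression, up to a constant. For scalar blocks the two rates separate in dimension five.

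## 8. Multi-convex sets

The random grid also applies to classification. Let $\mathcal S$ be the class of compact multi-convex subsets of $[-1,1]^d$, identified with their indicator functions.

**Theorem 8.1.** *Let $d\ge2$ and $\beta=(d+m-2)/2$. For small $\varepsilon$,*

$$c\,\varepsilon^{-\beta}\le H_1(\varepsilon,\mathcal S)\le C\varepsilon^{-\beta}\log(1/\varepsilon).$$

*Given $n$ uniform points labeled by an unknown member of $\mathcal S$, the minimax expected classification error lies between $cn^{-2/(d+m)}$ and $C(n^{-1}\log n)^{2/(d+m)}$.*

*Proof.* For $S\in\mathcal S$, take $\Omega=S$ and $K_b(z)=\{v\in\mathbb R^{k_b}:z\pm v\in S\}$. Convexity of the cross-sections gives (4). We need the estimate

$$|\{z\in S:|K_b(z)|\le t\}|\le Ct^{2/(k_b+1)}.\tag{10}$$

This is classical [12], and it also follows from theorem 3.2. Let $S'\subset\mathbb R^k$ be a nonempty cross-section, and put $u(x)=\operatorname{dist}(x,S')+|x|^2$. The points of $S'$ within $\tau$ of its boundary have volume at most $C\tau$. Let $x$ be any other point of $S'$, and let $v$ lie in the flat region of $u$ at $x$. Then $x\pm v$ are within $\tau$ of $S'$, and $S'$ contains the ball of radius $\tau$ about $x$, so $x\pm v/2\in S'$. The left side of (10) is thus at most $C(\tau+t^2\tau^{-k})$. For $t\le1$ take $\tau=t^{2/(k+1)}$, and for $t>1$ there is nothing to prove.

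By (10), condition (5) holds with $\delta=1/8$, $\alpha=2^{-j}$ and $N_b=\lceil C2^{j(k_b+1)/2}\rceil$. These sizes do not depend on $S$. Draw independent grids $X^0,\dots,X^J$ of these sizes, let $B^j$ be their failure sets, and put $B^{-1}=S$. Describe $S$ by the finite set

$$\Gamma(S)=\bigcup_{j=0}^J(X^j\cap B^{j-1}).$$

Its expected size is at most $C\sum_j2^{-j}2^{j(d+m)/2}\le C2^{\beta J}$.

Let $\hat S\subset S$ be the smallest multi-convex set containing $\Gamma(S)$. All the points used in theorem 4.3(a) lie in $S$. Applying that statement for $b=m,\dots,1$ shows that if $X^j\cap S\subset\hat S$, then $S\setminus B^j\subset\hat S$. The definition of $\Gamma(S)$ then gives $X^{j+1}\cap S\subset\hat S$ when $j<J$. By induction, $S\setminus\hat S\subset B^J$. Two sets with the same description thus differ only within the union of their final failure sets.

Choose the least $J$ for which the bound $C2^{-J}$ on $\mathbb E|B^J|$ is at most $\varepsilon/100$. For any finite $\varepsilon$-separated family, Markov's inequality gives one choice of grids for which at least half of its members have $|B^J|\le\varepsilon/10$ and $\#\Gamma(S)\le C2^{\beta J}$. Their descriptions are distinct. The grids contain at most $C2^{(\beta+1)J}$ points, so there are at most $\exp(CJ2^{\beta J})$ such descriptions. This proves the upper bound on entropy. Inequality (9) also holds with $\xi=0$, and applying it to indicators gives the upper bound on error.

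For the lower bounds, write $z_b=(z_{b,1},y_b)$ and $w_b=z_{b,1}+|y_b|^2$. The change of coordinates from $z$ to $(w,y)$ preserves volume. Take the lattice with spacing $h$ in $w$ and $\sqrt h$ in $y$. Keep the cells whose centers satisfy $\sum_bw_b=0$ and lie in a small fixed neighborhood of the origin. There are $M\asymp h^{-\beta}$ of them, each of volume $h^{\beta+1}$. Let $\psi_l$ be $\eta h$ times the function $\psi$ rescaled to the $l$th cell, and define

$$S_\sigma=\Big\{z\in[-1,1]^d:\ h\exp\Big(h^{-1}\sum_bw_b\Big)+\sum_l\sigma_l\psi_l\le h\Big\}.$$

Along a straight line in the original block $b$, we have $\ddot y_b=0$ and $\ddot w_b=2|\dot y_b|^2$. The first term therefore has second derivative $\exp(h^{-1}\sum_{b'}w_{b'})\,(\dot w_b^2/h+2|\dot y_b|^2)$. The exponential is bounded below on the cells, while $|\ddot\psi_l|\le C\eta(\dot w_b^2/h+|\dot y_b|^2)$. For small $\eta$ the defining function is multi-convex, so $S_\sigma\in\mathcal S$.

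In rescaled coordinates all cells look alike, and $\psi(0)=1$. Changing $\sigma_l$ therefore changes $S_\sigma$ on a fixed positive fraction of the $l$th cell, and nowhere else. The Varshamov–Gilbert bound gives $\exp(cM)$ sets at pairwise distance at least $ch$, which proves the lower bound on entropy.

Finally, let $\sigma$ be uniformly random and choose $h^{\beta+1}=1/n$. Each cell contains no example with probability at least $c$, and its bit is then independent of the data. Every learner has expected error at least $cMh^{\beta+1}\asymp n^{-2/(d+m)}$. ∎

The logarithm in the entropy bound cannot be removed in general. Let $d=m=2$, divide the square into $q^2$ cells with $q$ even, and place a closed square of half the side length in the middle of each cell of a permutation pattern. The resulting set is biconvex. A greedy choice gives at least $q!/(2^q(q/2)!)$ permutations that pairwise differ in at least $q/2$ places. The entropy at radius $c/q$ is therefore at least $cq\log q$.

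## 9. Conclusion

We determined the entropy exponents of multi-convex functions and sets for every partition of the variables, together with the learning rates they imply. In the uniform norm, and for distribution-free regression, only the two largest blocks affect the exponent. Under the uniform design, the rate depends only on the dimension and the number of blocks, and it departs from the convex rate when $m>d/2+2$. All the upper bounds came from convex interpolation on cross-sections, repeated over blocks and over scales.

Some questions remain. We have not determined the logarithmic factors for irregular $p$, which include $p=\infty$ and the transition case of $p=2$. Our estimators search a finite cover, and it would be useful to attain the same rates in polynomial time. Finally, Rister and Rubin allow the blocks to overlap. Our upper bounds then apply to any partition whose parts lie inside the given blocks, but we do not know whether overlapping constraints can lower the exponent further.

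## References

[1] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 1976.

[2] A. Guntuboyina and B. Sen. Covering numbers for convex functions. *IEEE Transactions on Information Theory* 59, 2013.

[3] Q. Han and J. A. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

[4] M. Gupta, D. Bahri, A. Cotter and K. Canini. Diminishing returns shape constraints for interpretability and regularization. *NeurIPS*, 2018.

[5] J. Iwanaga, N. Nishimura, N. Sukegawa and Y. Takano. Estimating product-choice probabilities from recency and frequency of page views. *Knowledge-Based Systems* 99, 2016.

[6] D. Ki and A. Guntuboyina. Totally concave regression. arXiv:2501.04360.

[7] A. Cholaquidis and A. Cuevas. Set estimation under biconvexity restrictions. *ESAIM: Probability and Statistics* 24, 2020.

[8] R. Holzman, S. Moran and A. Shlimovich. Uniform laws of large numbers in product spaces. *COLT*, 2026.

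[9] J. Cockreham. *Metric Entropy Under Generalized Convexity*. PhD dissertation, University of Idaho, 2016.

[10] B. Rister and D. L. Rubin. Piecewise convexity of artificial neural networks. *Neural Networks* 94, 2017.

[11] J. Gorski, F. Pfeuffer and K. Klamroth. Biconvex sets and optimization with biconvex functions: a survey and extensions. *Mathematical Methods of Operations Research* 66, 2007.

[12] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[13] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[14] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *Journal of Multivariate Analysis* 98, 2007.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

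[16] R. T. Rockafellar. *Convex Analysis*, section 23. Princeton University Press, 1970.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, chapter 2. Springer, 2009.
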